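# What Selective Aggregation Learns: The Implicit Bias of Share-A Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSA-LoRA averages the $A$ factor of a low-rank adapter and keeps the $B$ factors private, on the hypothesis that $A$ carries general knowledge and $B$ client-specific knowledge. We study what the two factors converge to. Averaging turns client drift into an imbalance between the factors, and this imbalance accumulates. With two or more local gradient steps and a nondegeneracy condition, it drives the models out of a fixed neighborhood of the federated optimum, however small the learning rate.

With proximal local training we find the limit, for smooth, possibly nonconvex losses and any rank. From every initialization, the local models approach stationary points of the clients' stand-alone problems in all but a vanishing fraction of rounds. When they converge to nondegenerate minimizers with no common row direction, the $B$ factors grow as $t^{1/4}$, the $A$ factors shrink as $t^{-1/4}$, and the rescaled factors converge. The limit is a critical point of a meta-learning problem: find the LoRA initialization $(0,A)$ closest to all clients' solution sets. For strongly convex losses with rank-$r$ optima and a start of small loss, it is the unique global minimizer. In linear regression it is then independent of the input covariances.

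## 1 Introduction

Low-Rank Adaptation (LoRA) fine-tunes a frozen weight through a product $BA$ of two thin matrices (Hu et al., 2022). Its small messages suit Federated Learning (FL), but the server must decide which factors to average. Guo et al. (2025) proposed FedSA-LoRA, which trains both factors and averages only $A$. Their motivation is a least-squares calculation: with the other factor frozen, the best $A$ does not involve the input covariance, whereas the best $B$ does.

The resulting division into general and client-specific knowledge is disputed. Ban and Ji (2025) and Du et al. (2026) trace the observed similarity of the $A$ factors to a common initialization. Xu et al. (2026) compare the two sharing rules through their optimal losses. None of these arguments identifies what training produces when both factors move.

The natural guess is that training approximately minimizes the federated objective
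$$F(B_1,\dots,B_m,A)=\sum_{i=1}^m \mathcal L_i(B_iA). \tag{1}$$
We show that this guess fails in the long run. Let $W_i^*$ be a rank-$r$ update that is optimal for client $i$ alone. The problem that governs proximal FedSA-LoRA is
$$\min_{A,\,(B_i,A_i)_i}\ \sum_{i=1}^m\Big(\|B_i\|^2+\|A_i-A\|^2\Big)\quad\text{subject to}\quad B_iA_i=W_i^*\ \text{ for all } i. \tag{2}$$
The $i$-th term is the squared distance from the standard LoRA initialization $(0,A)$ to a solution of client $i$. Thus $A$ is general in the sense of being a common starting point. The factor $B_i$ is client-specific in the sense that its column space is that of $W_i^*$. Problem (2) emerges although the algorithm has no weight decay and never resets $B_i$.

Our contributions are the following.

- **Instability.** For local gradient descent, we prove that the federated optimum is unstable at a radius independent of the learning rate (Theorem 1).
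- **The limit.** For proximal local training, we prove that local models return to their stand-alone problems (Theorem 2). Our main result gives the exact scaling of the factors and their convergence to a critical point of (2) (Theorem 3).
- **Covariance independence.** We give conditions under which the limit is the unique global minimizer of (2) (Theorem 4). This extends the covariance independence seen with a frozen factor to the outcome of joint training.

## 2 Related Work

### 2.1 Federated Learning

For strongly convex losses, FedAvg and FedProx (Li et al., 2020) have fixed points whose bias vanishes with the local step size (Pathak and Wainwright, 2020; Charles and Konečný, 2020). Work on partial personalization gives finite-horizon stationarity bounds (Pillutla et al., 2022), or assumes that one shared parameter suits every client (Collins et al., 2021; Mishchenko et al., 2023). We study infinite horizons without that assumption.

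Nichol et al. (2018) interpreted Reptile as minimizing the squared distance to the solution sets of the tasks, and Jiang et al. (2019) connected it to FedAvg. There every parameter is reset to a shared value in each round. Here the private factors persist and diverge, and (2) appears only after rescaling. Ma and Obuchi (2026) study a related proximal rule for selecting among equivalent local optima in federated regression.

### 2.2 LoRA in Federated Learning

Zhu et al. (2024) analyze the asymmetry of LoRA with one factor frozen. The closest convergence results, by Guo et al. (2025) and Xu et al. (2026), assume uniformly bounded factors and bound averaged gradient norms. They do not identify a limit. Theorem 1 shows that, at a small constant learning rate, bounded factors force every limit point to be stationary for each client separately.

We borrow several ideas from outside FL. Gradient flow conserves $B^\top B-AA^\top$ (Du et al., 2018), and finite steps perturb this law (Kunin et al., 2021). Directional convergence of diverging parameters is known for homogeneous classifiers (Lyu and Li, 2020; Ji and Telgarsky, 2020). Our Lemma 4 plays the role of their margin monotonicity, although here the divergence comes from aggregation and occurs even for the squared loss. We also adapt the Łojasiewicz argument of Absil et al. (2005), and use a dual certificate of the kind found in synchronization (Bandeira et al., 2017).

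## 3 Motivating Example

**Preliminary.** Let $\mathcal L_i(W)$ be the loss of client $i$ when $W\in\mathbb R^{k\times d}$ is added to the frozen weight. Unmarked norms are Frobenius norms, and $M^+$ is the pseudoinverse.

In round $t$, client $i$ starts from $(B_i^{t-1},A^{t-1})\in\mathbb R^{k\times r}\times\mathbb R^{r\times d}$ and obtains $(B_i^t,A_i^t)$. The server sets $A^t=\frac1m\sum_iA_i^t$, and we put $A_i^0=A^0$. We call $W_i^t=B_i^tA_i^t$ the *local model* and $B_i^tA^t$ the *deployed model*. We consider two local solvers.

- **GD** takes $E$ full-gradient steps of size $\eta$ on $(B,A)\mapsto\mathcal L_i(BA)$. We write $h=\eta E$.
- **Prox** takes one implicit step of length $\tau>0$, as in FedProx:
$$(B_i^t,A_i^t)\in\arg\min_{B,A}\ \mathcal L_i(BA)+\frac{\|B-B_i^{t-1}\|^2+\|A-A^{t-1}\|^2}{2\tau}. \tag{3}$$

For $z=(B_i,A_i)_{i\le m}$, define
$$f(z)=\sum_i\mathcal L_i(B_iA_i),\qquad \Psi(z)=\sum_i\big(\|B_i\|^2-\|A_i\|^2\big)-hf(z).$$
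Let $z^t=(B_i^t,A^t)_{i\le m}$ and $g_t=\|\nabla f(z^t)\|$. All proofs are in the Appendix.

**Lemma 1.** *Run GD with $E\ge2$. If $\|\nabla^2f\|_{\rm op}\le 1/(20h)$ on the ball of radius $2hg_t$ around $z^t$, then*
$$\Psi(z^{t+1})\ge\Psi(z^t)+h^2g_t^2/4 .$$

**Remark 1.** The quantity $g_t$ collects the clients' individual gradients. At a minimizer of (1), the gradients with respect to $A$ sum to zero but need not vanish. Disagreement therefore keeps enlarging $B$ relative to $A$. This raises the effective learning rate of $A$, which increases client drift further.

As a concrete case, take $k=r=1$, unit row vectors $w_1,w_2\in\mathbb R^2$ at an angle $\theta\in(0,\pi/2)$, and
$$\mathcal L_1(W)=\lambda\|W-w_1\|^2,\qquad \mathcal L_2(W)=\|W-w_2\|^2,\qquad \lambda>1. \tag{4}$$
These are regressions with input covariances $\lambda I$ and $I$. The minimizer of (1) tilts $A$ toward $w_1$. Section 5.2 shows that Prox, started at this minimizer, leaves it for every $\tau>0$. The direction of $A$ converges to an angle bisector of the two lines, whatever the value of $\lambda$.

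## 4 Our Results

**Assumption 1.** Each $\mathcal L_i$ is nonnegative, is $C^3$, and has bounded sublevel sets.

This assumption holds throughout. Convexity and bounded factors are not assumed.

### 4.1 Instability of the Federated Optimum

Let $(B_i^\circ,A^\circ)$ be a stationary point of (1), and put $W_i^\circ=B_i^\circ A^\circ$ and $G_i^\circ=\nabla\mathcal L_i(W_i^\circ)$. Bold letters denote vertical stacks over clients. Let $Q^\circ$ project onto the row space of $A^\circ$.

**Assumption 2.** The matrix $\mathbf W^\circ$ has rank $r$, and for every nonzero positive semidefinite $P\in\mathbb R^{r\times r}$,
$$\mathcal T(P):=P\sum_i B_i^{\circ\top}\,\nabla^2\mathcal L_i(W_i^\circ)\big[B_i^\circ PB_i^{\circ\top}G_i^\circ\big]\,(I-Q^\circ)\ne0 .$$

This says that the usual first-order bias of local steps, a sum of Hessians applied to gradients, does not cancel under any rescaling of the factors. It holds at the optimum of (4).

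**Theorem 1.** *Run GD with $E\ge2$.*

*(a) For every $R$ there is $h_0>0$ such that $h\le h_0$ and $\sup_t\|z^t\|\le R$ imply $\sum_tg_t^2<\infty$. Every limit point is then stationary for each client separately.*

*(b) Under Assumption 2 there is $\rho>0$ with the following property. For every $R$ there are $h_0,C_0>0$ such that, whenever $\|z^0\|\le R$ and $h\le h_0$,*
$$\|\mathbf B^tA^t-\mathbf W^\circ\|>\rho\quad\text{for some } t\le C_0h^{-2}\log(1/h).$$

The radius $\rho$ does not depend on $\eta$, $E$ or $R$, and the run may start at the optimum itself. Lowering the learning rate only postpones the departure. Finite-horizon bounds with $h\propto T^{-1/2}$ are not contradicted, since they stop after order $h^{-2}$ rounds.

### 4.2 Convergence Analysis

An explicit step of fixed size becomes unstable once $B$ is large enough. To follow the drift to its end, we use Prox from now on, with any fixed $\tau>0$. Define
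$$v_t=\sum_i\|A_i^t-A^t\|^2,\qquad \mathcal E_t=\sum_i\mathcal L_i(W_i^t)+\frac{v_t}{2\tau},$$
$$\mathcal S_i=\{W:\ \operatorname{rank}W\le r,\ \ \nabla\mathcal L_i(W)W^\top=0,\ \ W^\top\nabla\mathcal L_i(W)=0\}.$$
The set $\mathcal S_i$ consists of the updates that are stationary for LoRA on client $i$'s data alone.

**Theorem 2.** *(a) From every initialization, $v_t\to0$ and $\operatorname{dist}(W_i^t,\mathcal S_i)\to0$ for all $i$, along a set of rounds of density one. The energy $\mathcal E_t$ is nonincreasing, and its limit is $\sum_i\mathcal L_i(W_i)$ for some $W_i\in\mathcal S_i$.*

*(b) Suppose $\mathcal L_i$ has a unique minimizer $W_i^*$ among matrices of rank at most $r$, and all other points of $\mathcal S_i$ have loss at least $\mathcal L_i(W_i^*)+\gamma$. Put $\mathcal L^*=\sum_i\mathcal L_i(W_i^*)$. If $\mathcal E_t<\mathcal L^*+\gamma$ at some round, then $W_i^t\to W_i^*$ for all $i$.*

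**Assumption 3.** Each $W_i^*$ has rank $r$ and is a local minimizer of $\mathcal L_i$ on the manifold of rank-$r$ matrices, with positive definite Hessian on that manifold. Moreover, $\bigcap_i\operatorname{row}(W_i^*)=\{0\}$.

The last condition expresses heterogeneity. When $m(d-r)\ge d$ it holds for generic $W_i^*$, however close they are to each other.

The feasible set of (2) is a smooth manifold. The critical points of (2) on it are characterized by
$$A=\frac1m\sum_iA_i,\qquad B_i^\top B_i=(A_i-A)A_i^\top\quad\text{for all } i. \tag{5}$$

**Theorem 3 (main result).** *Let Assumption 3 hold, and suppose $W_i^t\to W_i^*$ for all $i$, as in Theorem 2(b). Then the limits*
$$B_i^\infty=\lim_{t\to\infty}\frac{B_i^t}{(4t)^{1/4}},\qquad A_i^\infty=\lim_{t\to\infty}(4t)^{1/4}A_i^t,\qquad A^\infty=\lim_{t\to\infty}(4t)^{1/4}A^t$$
*exist and form a critical point of (2). In particular, $B_i^\infty$ has the column space of $W_i^*$, and the deployed models converge to $B_i^\infty A^\infty$.*

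Neither the normalization nor (2) involves $\tau$. The losses enter (2) only through the $W_i^*$. In general, the trajectory decides which critical point is reached. The next result removes this dependence when the clients can nearly share one factor.

**Theorem 4.** *Fix $m,k,d,r,\tau$ and $\kappa\ge1$. There is $\varepsilon>0$ for which the following holds. Suppose $\kappa^{-1}I\preceq\nabla^2\mathcal L_i\preceq\kappa I$. Suppose the unconstrained minimizers $W_i^*$ have rank $r$, nonzero singular values in $[\kappa^{-1},\kappa]$, and $\bigcap_i\operatorname{row}(W_i^*)=\{0\}$.*

*If $\|z^t\|\le\kappa$ and $\mathcal E_t\le\mathcal L^*+\varepsilon$ at some round, then Theorem 3 applies and its limit is the global minimizer of (2). This minimizer is unique up to $(B_i,A_i,A)\mapsto(B_iO^\top,OA_i,OA)$ with $O$ orthogonal. Hence the limiting deployed models depend only on $W_1^*,\dots,W_m^*$.*

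**Remark 2.** Theorems 2 and 3 also cover several adapted layers coupled through one loss. Read every matrix in their proofs as block diagonal, with one block per layer, and impose Assumption 3 on the product of the fixed-rank manifolds.

## 5 In-depth Analyses

### 5.1 Effect of Input Covariance

The regression model of Guo et al. (2025), with one target and one covariance per client, is
$$\mathcal L_i(W)=\|(W-\Delta_i)\Sigma_i^{1/2}\|^2,\qquad\Sigma_i\succ0 .$$
Let $s_{i,1}\ge s_{i,2}\ge\cdots$ be the singular values of $\Delta_i\Sigma_i^{1/2}$, padded with zeros. Let $W_i^*$ be the best rank-$r$ fit, and let $U_i$ be an orthonormal basis of its column space.

**Corollary 1.** *Suppose $\gamma=\min_i(s_{i,r}^2-s_{i,r+1}^2)>0$ and $\bigcap_i\operatorname{row}(W_i^*)=\{0\}$. The conclusion of Theorem 3 holds in each of these cases:*

1. *$B_i^0=0$, $A^0$ is arbitrary, and $2\gamma\tau>3\sum_i\|W_i^*\|_*+2m\|A^0\|^2$, where $\|\cdot\|_*$ is the nuclear norm.*
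2. *$\tau$ is arbitrary and the initial value of (1) is below $\mathcal L^*+\gamma$.*
3. *$\tau$ is arbitrary, $A^0=0$, and $B_i^0=cU_i$ with $2\gamma\tau c^2>\sum_i\|W_i^*\|^2$.*

If each $\Delta_i$ has rank $r$, then $W_i^*=\Delta_i$, and no covariance appears in (2). Under Theorem 4 the limit itself is independent of the $\Sigma_i$, whereas the minimizer of (1) generally depends on them.

### 5.2 Effect of Data Heterogeneity

Ignoring the covariances can be costly.

**Corollary 2.** *Start example (4) at a minimizer of (1). Assumption 2 holds there. For every $\tau>0$, the deployed models of Prox converge to $(w_1\pm w_2)/2$ and $(w_2\pm w_1)/2$, with a common sign. Their total loss is at least $(\lambda+1)/4$ times the minimum of (1).*

### 5.3 Effect of the Shared Factor

Transposing $W$ exchanges the factors, so Theorems 1–4 have mirror images for sharing $B$. In that case $B$ becomes the common starting point, and $A_i$ acquires the row space of client $i$'s own optimum. In the long run, the aggregation rule decides which factor is general.

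## 6 Conclusion

Selective aggregation converts disagreement between clients into a growing imbalance between the factors. With proximal local training, this replaces the federated objective by the meta-learning problem (2), which gives a precise meaning to general and client-specific knowledge.

Our results assume exact gradients, full participation and no weight decay on the factors. For explicit steps we prove instability but do not identify the eventual state. For proximal steps, we do not prove that almost every initialization reaches the energy threshold of Theorem 2(b) when $\tau$ is small.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- P. Baldi, K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.
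- H. Ban, K. Ji. Rethinking parameter sharing for LLM fine-tuning with multiple LoRAs. arXiv:2509.25414, 2025.
- A. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.*, 2017.
- Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.
- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.
- J. Du, S. He, L. Feng. What should federated LoRA share? FedSAIL via input-aware subspace alignment. arXiv:2609.32485, 2026.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- P. Guo, S. Zeng, Y. Wang, H. Fan, F. Wang, L. Qu. Selective aggregation for low-rank adaptation in federated learning. *ICLR*, 2025.
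- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Y. Jiang, J. Konečný, K. Rush, S. Kannan. Improving federated learning personalization via model agnostic meta learning. arXiv:1909.12488, 2019.
- D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
- K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: Breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.
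- A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- K. Pillutla et al. Federated learning with partial model personalization. *ICML*, 2022.
- X. Xu, B. Xiao, S. Qin, G. Feng, T. Quek. Rethinking factor sharing in federated LoRA: A rank-aware adaptive approach. arXiv:2608.09742, 2026.
- J. Zhu et al. Asymmetry in low-rank adapters of foundation models. *ICML*, 2024.

## A Appendix

Throughout, $\beta_t^2=\sum_i\|B_i^t\|^2$. The positive constants $c,C$ may change from line to line and never depend on $t$.

### A.1 Proof of Lemma 1

Write $z=z^t$, $g=g_t$ and $\epsilon=e^{1/20}-1$. Local training is gradient descent on $f$. Let $u_j$ be its gradient after $j$ steps, and let $\bar u$ be the mean of $u_0,\dots,u_{E-1}$.

Inside the ball, $\|u_{j+1}-u_j\|\le\|u_j\|/(20E)$. By induction, $\|u_j-u_0\|\le\epsilon g$ and all iterates stay in the ball. Aggregation is an orthogonal projection $\Pi$ that fixes $z$, so $z^{t+1}=z-h\Pi\bar u$ is also in the ball.

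Put $\Phi=\sum_i(\|B_i\|^2-\|A_i\|^2)$. Since $\langle B,GA^\top\rangle=\langle A,B^\top G\rangle$ for every $G$, the first-order change of $\Phi$ in a local step vanishes. Step $j$ therefore lowers $\Phi$ by at most $\eta^2\|u_j\|^2$. Aggregation raises $\Phi$ by exactly $h^2\|(I-\Pi)\bar u\|^2$. Hence
$$\Phi(z^{t+1})-\Phi(z)\ge h^2\Big[\|(I-\Pi)\bar u\|^2-(1+\epsilon)^2g^2/E\Big].$$
The Hessian bound gives
$$h\big(f(z)-f(z^{t+1})\big)\ge h^2\Big[\|\Pi\bar u\|^2-\epsilon(1+\epsilon)g^2-(1+\epsilon)^2g^2/40\Big].$$
Add these inequalities, and use $\|\bar u\|\ge(1-\epsilon)g$ and $E\ge2$. The coefficient of $h^2g^2$ is at least
$$(1-\epsilon)^2-\tfrac{21}{40}(1+\epsilon)^2-\epsilon(1+\epsilon)>0.26. \qquad\blacksquare$$

### A.2 Proof of Theorem 1

**(a)** For $h_0$ small in terms of $R$, Lemma 1 applies in every round. Since $\Psi(z^t)$ is bounded, $\sum_tg_t^2<\infty$.

**(b)** Here $c,C$ and the implied constants depend only on the losses and the reference point, while $c_0,C_0$ may also depend on $R$. Fix a small $s>0$, put $\rho=s^3$, and take $h$ small in terms of $s$ and $R$. Suppose $\mathbf W=\mathbf B^tA^t$ is within $\rho$ of $\mathbf W^\circ$ in all rounds considered. Write $n_t=\|z^t\|$ and $G_i=\nabla\mathcal L_i(B_i^tA^t)$.

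*Step 1: the gradients are large.* The matrix $\tilde{\mathbf B}=\mathbf W(A^\circ)^+=\mathbf B^\circ+O(\rho)$ has the same column space as $\mathbf B^t$. So $\mathbf B^t=\tilde{\mathbf B}S$ with $\|S\|\asymp\beta_t$.

Taking $P=xx^\top$ in Assumption 2 shows that $\sum_iB_i^{\circ\top}G_i^\circ G_i^{\circ\top}B_i^\circ\succ0$. By continuity,
$$g_t^2\ge\sum_i\|S^\top\tilde B_i^\top G_i\|^2\ge c\beta_t^2,\qquad g_t\le Cn_t .$$

*Step 2: the factors grow.* We claim that Lemma 1 applies as long as $h\beta_t^2\le2s$. Inductively $\Psi(z^t)\ge\Psi(z^0)$, so $m\|A^t\|^2\le\beta_t^2+C_0$ and $hn_t^2\le5s$. On the ball of radius $2hg_t$, the products $B_iA_i$ change by $O(s)$. On that ball, therefore, $h\|\nabla^2f\|_{\rm op}\le Ch(1+n_t^2)\le1/20$, which proves the claim.

Since $\beta_t\|A^t\|\ge\|\mathbf W\|\ge c$, we also have $\beta_t^2\ge c_0$. As $\beta_t^2\ge\Psi(z^t)$, we obtain
$$\Psi(z^{t+1})\ge\Psi(z^t)+ch^2\max\{c_0,\Psi(z^t)\}.$$
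Within $C_0h^{-2}\log(1/h)$ rounds there is thus a first $t$ with $h\beta_t^2\ge s$. Because $\beta_t\le\beta_{t-1}+Chn_{t-1}$, this round has $h\beta_t^2\le2s$. Hence $n:=n_t\asymp\beta_t\asymp\sqrt{s/h}$.

*Step 3: the next round moves too far.* The third derivatives of $f$ are $O(n^3)$ on the ball. In the notation of A.1, Taylor expansion gives
$$\bar u=u_0-\frac{E-1}{2E}\,h\,\nabla^2f(z^t)u_0+O(s^2n).$$
Stationarity of the reference point gives $G_i^\circ Q^\circ=0$ and $\sum_iB_i^{\circ\top}G_i^\circ=0$. Therefore $G_iA^{t\top}=O(\rho n)$ and $\sum_iB_i^{t\top}G_i=O(\rho n)$. The $A_i$-component of $\nabla^2f(z^t)u_0$ is then
$$B_i^{t\top}\nabla^2\mathcal L_i(W_i^\circ)\big[B_i^tB_i^{t\top}G_i\big]+O(\rho n^3).$$

Let $Q=Q^\circ+O(\rho)$ project onto the row space of $A^t$, and put $P=SS^\top$. The product of the two factor increments is $O(h^2n^2)=O(s^3)$, as $h\le s^2$. Since $A^t(I-Q)=0$,
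$$(\mathbf B^{t+1}A^{t+1}-\mathbf B^tA^t)(I-Q)=\frac{E-1}{2Em}\,h^2\,\mathbf B^\circ\mathcal T(P)+O(s^3).$$
By compactness and homogeneity, $\|\mathcal T(P)\|\ge c\|P\|^2$. The right side therefore has norm at least $cs^2-Cs^3$. The left side has norm at most $2\rho=2s^3$. This is a contradiction for small $s$. $\blacksquare$

### A.3 Proof of Theorem 2

For Prox, write $G_i^t=\nabla\mathcal L_i(W_i^t)$, $D_i^t=B_i^t-B_i^{t-1}$, and
$$b_t^2=\sum_i\|D_i^t\|^2,\quad p_t^2=m\|A^t-A^{t-1}\|^2,\quad\delta_t^2=b_t^2+\tfrac12p_t^2,\quad a_t^2=\sum_i\|A_i^t\|^2 .$$
Note that $a_t^2=v_t+m\|A^t\|^2$ and $\sum_i\|A_i^t-A^{t-1}\|^2=v_t+p_t^2$.

When the client and round are fixed, we abbreviate $(B_i^t,A_i^t,W_i^t,G_i^t,D_i^t)$ to $(B,X,W,G,D)$. The optimality conditions of (3) give
$$D=-\tau GX^\top,\qquad X-A^{t-1}=-\tau B^\top G,\qquad\text{hence}\quad B^\top D=(X-A^{t-1})X^\top. \tag{6}$$
Summing the last identity over clients,
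$$\sum_iB_i^{t\top}D_i^t=\sum_i(A_i^t-A^t)(A_i^t-A^t)^\top+m(A^t-A^{t-1})A^{t\top}. \tag{7}$$

**Lemma 2.** *Let $\varphi(X)=\|X^\top X\|^2$. Every round satisfies*
$$2\tau\mathcal E_t+b_t^2+p_t^2\le2\tau\mathcal E_{t-1}, \tag{8}$$
$$v_t\le\beta_tb_t+a_tp_t,\qquad\tau^2\sum_i\|G_i^tW_i^{t\top}\|^2\le\beta_t^2b_t^2, \tag{9}$$
$$\frac{2\tau^2}{3}\sum_i\|W_i^{t\top}G_i^t\|^2\le m\big(\varphi(A^{t-1})-\varphi(A^t)\big)+4a_tb_t\max_i\|W_i^t\|. \tag{10}$$

*Proof.* For (8), use $(B_i^{t-1},A_i^{t-1})$ as a competitor in (3). For (9), take the trace of (7), and note that $\tau GW^\top=-DB^\top$.

For (10), the second derivative of $\varphi$ in a direction $H$ is
$$4\|X^\top H\|^2+4\operatorname{tr}\big((HX^\top)^2\big)+4\|HX^\top\|^2\ \ge\ 4\|X^\top H\|^2 .$$
So $\varphi$ is convex, and
$$\begin{aligned}\varphi(X+H)-\varphi(X)-\langle\nabla\varphi(X),H\rangle&\ge4\int_0^1(1-s)\|(X+sH)^\top H\|^2ds\\&=\tfrac23\|X^\top H\|^2+\tfrac13\|2X^\top H+H^\top H\|^2 .\end{aligned}$$
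Take $H=A^{t-1}-X=\tau B^\top G$. Then $X^\top H=\tau W^\top G$, and
$$\langle\nabla\varphi(X),H\rangle=4\tau\langle XX^\top X,B^\top G\rangle=-4\langle WX^\top,D\rangle .$$
Sum over clients and use $\sum_i\varphi(A_i^t)\ge m\varphi(A^t)$. $\square$

**Proof of (a).** By (8) and Assumption 1, $W_i^t$ and $v_t$ are bounded and $\sum_t\delta_t^2<\infty$. Thus $S_T:=\sum_{t\le T}\delta_t=o(\sqrt T)$. For $t\le T$ we have $\beta_t+a_t\le C(1+S_T)$, so
$$\frac1T\sum_{t\le T}(\beta_t+a_t)\delta_t\le\frac{C(1+S_T)S_T}{T}\to0 .$$
By (9) and the telescoped form of (10), the time averages of $v_t$, $\|G_i^tW_i^{t\top}\|$ and $\|W_i^{t\top}G_i^t\|^2$ tend to zero. These nonnegative sequences therefore tend to zero along a common set of density one. Along that set, every limit point of $W_i^t$ lies in $\mathcal S_i$. A convergent subsequence identifies the limit of the monotone sequence $\mathcal E_t$.

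**Proof of (b).** The limit in (a) is below $\mathcal L^*+\gamma$, so it equals $\mathcal L^*$. Hence $\mathcal L_i(W_i^t)\to\mathcal L_i(W_i^*)$ for each $i$. Boundedness and uniqueness of the minimizer give $W_i^t\to W_i^*$. $\blacksquare$

### A.4 Two Auxiliary Lemmas

Put $\ell_t=\sum_i\big(\mathcal L_i(W_i^t)-\mathcal L_i(W_i^*)\big)$.

**Lemma 3.** *Suppose that at round $t$ we have $\delta_t\le1$, that $\|A^t\|$, $v_t$ and all $\|W_i^t\|$ are at most $K_0$, and that*
$$\ell_t\le K_0\sum_i\big(\|G_i^tW_i^{t\top}\|^2+\|W_i^{t\top}G_i^t\|^2\big). \tag{11}$$
*Then $2\tau\ell_t+v_t\le(\beta_t+K_1)\delta_t+K_1\beta_t^2\delta_t^2$, where $K_1\ge1$ depends only on $K_0,\tau,m$.*

*Proof.* Both $a_t$ and $\|A^{t-1}\|$ are bounded, so the right side of (10) is at most $C\delta_t$. Combine this with (9) and (11). $\square$

**Lemma 4.** *Let $K\ge1$, $e_t,\delta_t\ge0$, $N_t\ge1$ and $e_0\le(48K)^{-2}$. Suppose that for $1\le t\le T$,*
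$$e_{t-1}-e_t\ge(2-K\sqrt{e_{t-1}})\,\delta_t^2,\qquad N_t\le N_{t-1}+\delta_t,\qquad e_t\le N_t\delta_t+K(N_t\delta_t)^2. \tag{12}$$
*Then $N_T^2e_T\le2N_0^2e_0$. If (12) holds for all $t$, then*
$$e_T=O(T^{-1/2}),\qquad\sum_{T<t\le2T}\delta_t=O(T^{1/4}),\qquad N_T=O(T^{1/4}).$$

*Proof.* By induction, $e_t$ is nonincreasing and $\delta_t^2\le e_{t-1}-e_t$. Put $w_t=\sqrt{e_{t-1}}$ and $x_t=\delta_t/N_t\le w_t$.

The third inequality in (12) gives $N_t\delta_t\ge e_t(1-Ke_t)$; this is trivial unless $N_t\delta_t<e_t$. Since $\delta_t^2=x_tN_t\delta_t$, the other two inequalities give
$$e_{t-1}\ge e_t\big(1+(2-2Kw_t)x_t\big),\qquad N_{t-1}\ge N_t(1-x_t).$$
It follows that $N_{t-1}^2e_{t-1}\ge(1-6Kw_tx_t)N_t^2e_t$.

Also $e_{t-1}\ge e_t(1+x_t)$, so $\sqrt{e_{t-1}}-\sqrt{e_t}\ge w_tx_t/4$. Hence $\sum_t6Kw_tx_t\le24K\sqrt{e_0}\le\frac12$, which proves the first claim.

For the rates, we may assume that all $e_t>0$. The first claim gives
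$$e_{t-1}-e_t\ge\delta_t^2\ge\frac{e_t^2}{4N_t^2}\ge ce_t^3 .$$
So $e_t^{-2}-e_{t-1}^{-2}$ is bounded below by a positive constant, and $e_T=O(T^{-1/2})$. Cauchy–Schwarz gives $\sum_{T<t\le2T}\delta_t\le\sqrt{Te_T}$. Summing over dyadic intervals bounds $N_T$. $\square$

### A.5 Proof of Theorem 3

All statements concern sufficiently large $t$. Both $\mathcal E_t$ and the losses converge, so $v_t$ converges. By Theorem 2(a) its limit is zero.

**Step 1: local estimates.** The matrix $W_i^t$ has rank $r$, and its $r$-th singular value is bounded below. Let $P,Q$ project onto its column and row spaces. The gradient of $\mathcal L_i$ on the rank-$r$ manifold is $PG+GQ-PGQ$, whose norm is at most $C(\|W^\top G\|+\|GW^\top\|)$. Positive definiteness of the Hessian therefore yields (11), together with
$$\sum_i\|W_i^t-W_i^*\|^2\le C\ell_t .$$

The row space of $A_i^t$ is that of $W_i^t$; call its projector $Q_i^t$. Assumption 3 gives $\sum_i(I-Q_i^t)\succeq cI$. Thus
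$$v_t\ge\sum_i\|A^t(I-Q_i^t)\|^2\ge c\|A^t\|^2,\qquad\text{so}\quad a_t^2\le Cv_t .$$

**Step 2: rates.** Define
$$e_{t-1}=2\tau\ell_t+v_t+b_t^2+p_t^2 .$$
This is $2\tau$ times the excess, over $\sum_i\mathcal L_i(W_i^*)$, of the summed optimal values of (3) in round $t$. It tends to zero.

In round $t+1$, use the competitor $(B+D,X)$. By (6),
$$2\tau\mathcal L_i(W+DX)\le2\tau\mathcal L_i(W)-2\|D\|^2+Ca_t^2\|D\|^2 .$$
Adding the proximal terms and summing over clients gives
$$e_t\le2\tau\ell_t+v_t-(1-Ca_t^2)b_t^2. \tag{13}$$
Since $a_t^2\le Ce_{t-1}$, we obtain $e_{t-1}-e_t\ge(2-Ce_{t-1})\delta_t^2$.

Together with (13) and Lemma 3, this verifies (12) for $N_t=\beta_t+K_1$, starting from a late round. Lemma 4 and Step 1 give
$$\beta_t=O(t^{1/4}),\quad a_t=O(t^{-1/4}),\quad\|W_i^t-W_i^*\|=O(t^{-1/4}),\quad\sum_{t<s\le2t}\delta_s=O(t^{1/4}). \tag{14}$$

**Step 3: the rescaled recursion.** Let $U_i$ be an orthonormal basis of the column space of $W_i^*$, and put $M_i=U_i^\top W_i^*$. The feasible factors of (2) are exactly $B_i=U_iZ_i$ and $A_i=Z_i^{-1}M_i$ with $Z_i$ invertible.

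Write $\hat A_i=Z_i^{-1}M_i$, let $\hat A$ be their mean, and define
$$V(Z)=\sum_i\|\hat A_i-\hat A\|^2,\qquad J(Z)=V(Z)+\|Z\|^2 .$$
Then $J$ is the objective of (2) after minimizing over $A$, and
$$\nabla_iV(Z)=-2Z_i^{-\top}(\hat A_i-\hat A)\hat A_i^\top .$$
In particular, $\nabla J=0$ is equivalent to (5).

Now put $Z_i^t=U_i^\top B_i^t$ and $\epsilon=t^{-1/4}$, and drop the indices. The matrix $ZX=U^\top W=M+O(\epsilon)$ has full row rank. By (14),
$$Z^{-1}=X(U^\top W)^+=O(\epsilon),\qquad X=Z^{-1}M+O(\epsilon^2),$$
$$(I-UU^\top)BZ^{-1}=(I-UU^\top)(W-W^*)(U^\top W)^+=O(\epsilon).$$
Thus $Z^{-\top}B^\top D=U^\top D+O(\epsilon\delta_t)$. Substituting (6) and $A^{t-1}=A^t+O(\delta_t)$ gives
$$Z^t-Z^{t-1}=-\tfrac12\nabla V(Z^t)+O(\epsilon^4+\epsilon\delta_t).$$

Let $Y^t=(4t)^{-1/4}Z^t$. The matrices $Y_i^t$ and their inverses are bounded, so $Y^t$ stays in a compact subset of the domain of $J$. Since $\nabla V$ is homogeneous of degree $-3$,
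$$Y^t=(1-1/t)^{1/4}\,Y^{t-1}-\frac{\nabla V(Y^t)}{8t}+O(t^{-5/4}+t^{-1/2}\delta_t).$$
In particular $Y^t-Y^{t-1}=O(t^{-1}+t^{-1/2}\delta_t)$. We may therefore replace $\nabla V(Y^t)$ by $\nabla V(Y^{t-1})$ within the same error. By the last bound in (14),
$$Y^t=Y^{t-1}-\frac{\nabla J(Y^{t-1})}{8t}+\xi_t,\qquad\sum_{s>t}\|\xi_s\|=O(t^{-1/4}). \tag{15}$$

**Step 4: convergence.** Put $y_t=Y^t+\sum_{s>t}\xi_s$ and $\omega_t=\|\nabla J(y_{t-1})\|$. By (15),
$$y_t-y_{t-1}=-\frac{\nabla J(y_{t-1})+O(t^{-1/4})}{8t},\qquad J(y_t)\le J(y_{t-1})-\frac{\omega_t^2}{16t}+Ct^{-3/2}.$$
For large $C'$, the sequence $q_t=J(y_t)+C't^{-1/2}$ satisfies
$$q_{t-1}-q_t\ge\frac ct\,(\omega_t+t^{-1/4})^2 .$$
It decreases strictly to a limit $q_\infty$, and $J=q_\infty$ on the compact set of limit points of $y_t$.

The Łojasiewicz inequality (1965) states that, near any point $y^*$, a real-analytic function satisfies $|J(y)-J(y^*)|^\nu\le C\|\nabla J(y)\|$ for some $\nu\in[\frac12,1)$. Our $J$ is rational. A finite cover gives one pair $(\nu,C)$ that works on a neighborhood of the limit set. Since $\nu\ge\frac12$,
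$$(q_{t-1}-q_\infty)^\nu\le C(\omega_t+t^{-1/4}).$$
Concavity of $x\mapsto x^{1-\nu}$ now gives
$$(q_{t-1}-q_\infty)^{1-\nu}-(q_t-q_\infty)^{1-\nu}\ge\frac ct(\omega_t+t^{-1/4})\ge c'\|y_t-y_{t-1}\| .$$
Summing shows that $y_t$, and hence $Y^t$, converges to some $Y^\infty$. It also shows that $\sum_t\omega_t/t<\infty$, so $\nabla J(Y^\infty)=0$.

The estimates of Step 3 give $B_i^\infty=U_iY_i^\infty$ and $A_i^\infty=(Y_i^\infty)^{-1}M_i$. Their mean is $A^\infty$. $\blacksquare$

### A.6 Proof of Theorem 4

**Lemma 5.** *Suppose a critical point of (2) satisfies $\|W_i^*-B_iA\|_{\rm op}<\sigma_r(W_i^*)/(r+1)$ for all $i$. Then it is the global minimizer, unique up to a common orthogonal transformation.*

*Proof.* Take thin singular value decompositions $W_i^*=U_iS_iV_i^\top$. Feasible factors have the form $A_i=T_iV_i^\top$ and $B_i=U_iS_iT_i^{-1}$. Put
$$\mathsf T=[T_1\cdots T_m],\qquad\mathsf V=[V_1\cdots V_m],\qquad\Theta=\mathsf T^\top\mathsf T .$$
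After minimizing over $A$, the objective is
$$\mathcal J(\Theta)=\sum_i\operatorname{tr}(S_i^2\Theta_{ii}^{-1})+\big\langle I-\mathsf V^\top\mathsf V/m,\ \Theta\big\rangle .$$
This is a linear function plus strictly convex functions of the diagonal blocks. Its gradient is $\Omega=\Xi-\mathsf V^\top\mathsf V/m$, where
$$\Xi=\operatorname{diag}(I-\Gamma_i),\qquad\Gamma_i=\Theta_{ii}^{-1}S_i^2\Theta_{ii}^{-1}\succ0 .$$

Condition (5) reads $T_i\Gamma_i=(A_i-A)V_i$, that is, $\mathsf T\Omega=0$. Multiplying the first form by $B_i$ gives $U_iS_i\Gamma_i=(W_i^*-B_iA)V_i$. Hence $\|\Gamma_i\|_{\rm op}<1/(r+1)$.

The positive semidefinite matrix $\Xi^{-1/2}\mathsf V^\top\mathsf V\,\Xi^{-1/2}/m$ therefore has trace
$$\frac1m\sum_i\operatorname{tr}(I-\Gamma_i)^{-1}<r+1 .$$
Since $\mathsf T\Omega=0$, it has $r$ eigenvalues equal to $1$. All its other eigenvalues are then below $1$. Thus $\Omega\succeq0$, and its kernel is the row space of $\mathsf T$.

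For any other feasible point, convexity gives
$$\mathcal J(\Theta')\ge\mathcal J(\Theta)+\langle\Omega,\Theta'\rangle\ge\mathcal J(\Theta).$$
Equality forces $\Theta'_{ii}=\Theta_{ii}$ and $\mathsf T'=O\mathsf T$ for some $O$. Together these make $O$ orthogonal. $\square$

Call the given round $0$. The constants below depend only on the quantities fixed in the theorem. Here we put $e_t=2\tau(\mathcal E_t-\mathcal L^*)=2\tau\ell_t+v_t\le2\tau\varepsilon$.

**Step 1: the local models converge.** Let $W$ have rank at most $r$, with $\|W-W_i^*\|\le1/(4\kappa^3)$. Then $W$ has rank $r$. Let $P,Q$ be its projectors and $G=\nabla\mathcal L_i(W)$. We have
$$(I-P)W_i^*(I-Q)=(I-P)(W_i^*-W)(W_i^*)^+(W_i^*-W)(I-Q).$$
Convexity therefore gives
$$\mathcal L_i(W)-\mathcal L_i(W_i^*)\le\langle G,W-W_i^*\rangle\le(\|PG\|+\|GQ\|)\|W-W_i^*\|+\kappa^2\|W-W_i^*\|^3 .$$
The left side is at least $\|W-W_i^*\|^2/(2\kappa)$, so the cubic term is at most half of it. Hence the left side is at most $8\kappa(\|PG\|+\|GQ\|)^2$.

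For small $\varepsilon$, this proves (11) in every round, with a uniform constant. It also shows that every other point of $\mathcal S_i$ has excess loss at least $1/(32\kappa^7)$. So Theorems 2(b) and 3 apply.

**Step 2: descent.** Put $H_i=A_i^t-A_i^{t-1}$, so that $W_i^{t-1}-W=-DX-BH_i+DH_i$. Convexity and (6) give
$$2\tau\mathcal L_i(W_i^{t-1})\ge2\tau\mathcal L_i(W)+2\|D\|^2+2\langle X-A^{t-1},H_i\rangle+2\tau\langle G,DH_i\rangle .$$
Add $\|A_i^{t-1}-A^{t-1}\|^2=\|X-A^{t-1}-H_i\|^2$ and sum over clients. With $\mu=\tau\max_i\|G_i^t\|\le C\sqrt{e_{t-1}}\le1$, we get
$$e_{t-1}-e_t\ge(2-\mu)b_t^2+p_t^2+(1-\mu)\sum_i\|H_i\|^2\ge(2-\mu)\delta_t^2 ,$$
because $\sum_i\|H_i\|^2\ge p_t^2$. This is the first inequality in (12).

**Step 3: bounded deployed models imply bounded $A$.** Let $\Lambda_t=\sum_iB_i^{t\top}B_i^t-mA^tA^{t\top}$. By (7), $\Lambda_t-\Lambda_{t-1}\succeq-b_t^2I$. With (8), this gives $\Lambda_t\succeq-CI$ for all $t$.

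Suppose $\|W_i^t-B_i^tA^t\|\le1$ for all $i$. If $A^t\neq0$, let $\alpha=\|A^t\|_{\rm op}$, with unit singular vectors satisfying $A^ty=\alpha x$. Then $\|B_i^tx\|=\|B_i^tA^ty\|/\alpha\le C/\alpha$. Hence
$$-C\le x^\top\Lambda_tx\le C/\alpha^2-m\alpha^2 ,$$
so $\alpha\le C$. Lemma 3 thus applies at every such round, with a uniform $K_1$.

**Step 4: induction.** Put $N_t=\beta_t+K_1$. Take $\varepsilon$ small enough for Lemma 4, and so that $2N_0^2e_0<(\kappa(r+1))^{-2}$.

Suppose (12) holds through round $t-1$. Since $\beta_t\le\beta_{t-1}+1\le N_{t-1}$ and $v_t\le e_{t-1}$, Lemma 4 gives
$$\|W_i^t-B_i^tA^t\|^2\le\beta_t^2v_t\le N_{t-1}^2e_{t-1}\le2N_0^2e_0<1. \tag{16}$$
By Steps 2 and 3, (12) then holds at round $t$. So (16) holds in every round. Letting $t\to\infty$ verifies the hypothesis of Lemma 5. $\blacksquare$

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The substitution $W\mapsto W\Sigma_i^{1/2}$ turns the stand-alone problem into low-rank approximation of $\Delta_i\Sigma_i^{1/2}$. The equations defining $\mathcal S_i$ then say that the approximation and its residual have orthogonal row spaces and orthogonal column spaces. The stationary points are therefore sums of at most $r$ terms of a singular value decomposition (compare Baldi and Hornik, 1989).

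The optimum is unique, and every other stationary point has excess loss at least $\gamma$. The eigenvalues of the Hessian on the rank-$r$ manifold at the optimum are among $2$ and $2(1\pm s_{i,l}/s_{i,j})$ for $j\le r<l$. These are positive, so Assumption 3 holds.

It remains to check the threshold of Theorem 2(b). Case 2 is immediate. In case 1, use a factorization of $W_i^*$ with $\|B\|^2=\|A\|^2=\|W_i^*\|_*$ as a competitor in the first round. This gives
$$2\tau(\mathcal E_1-\mathcal L^*)\le3\sum_i\|W_i^*\|_*+2m\|A^0\|^2 .$$
In case 3, the competitor $(cU_i,\,U_i^\top W_i^*/c)$ gives $2\tau(\mathcal E_1-\mathcal L^*)\le\sum_i\|W_i^*\|^2/c^2$. $\blacksquare$

**Corollary 2.** Assumption 2 is invariant under rescaling the factors, so take $A^\circ$ to be the unit top eigenvector of $\lambda w_1^\top w_1+w_2^\top w_2$. It lies strictly between $w_1$ and $w_2$, and is closer to $w_1$. Thus $B_i^\circ=\langle A^\circ,w_i\rangle$ satisfy $B_1^\circ>B_2^\circ>0$, and $B_1^\circ G_1^\circ=-B_2^\circ G_2^\circ\ne0$. Hence
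$$\mathcal T(P)=2P^2\big(\lambda(B_1^\circ)^2-(B_2^\circ)^2\big)B_1^\circ G_1^\circ\ne0\qquad\text{for }P>0 .$$

Here $\gamma=1$ and $\mathcal L^*=0$. Choosing $A=w_1$ shows that $\min F\le\sin^2\theta<1$. So case 2 of Corollary 1 applies.

With $A_i=\alpha_iw_i$ and $B_i=1/\alpha_i$, the objective of (2) becomes
$$\alpha_1^{-2}+\alpha_2^{-2}+\tfrac12\|\alpha_1w_1-\alpha_2w_2\|^2 .$$
On each open quadrant, this function is strictly convex and symmetric in $|\alpha_1|$ and $|\alpha_2|$. Every critical point therefore has $|\alpha_1|=|\alpha_2|$, which gives the stated deployed models.

Each deployed model is at distance at least $\sin(\theta/2)$ from its target. Their total loss is thus at least
$$(\lambda+1)\sin^2(\theta/2)\ \ge\ \frac{\lambda+1}{4}\sin^2\theta\ \ge\ \frac{\lambda+1}{4}\min F. \qquad\blacksquare$$
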